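\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Reshaping Markovian Flows\\ in Stable Multi-class Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which flows can leave a stable queue that is fed by a given flow of $K$ classes. Both flows are finite-phase Markovian arrival processes in continuous time, with light-tailed batches and with phases that communicate without producing jobs. The system observes the input phase and may hold and release jobs by any non-anticipating rule. The answer depends on the Perron roots $\Lambda_A$ and $\Lambda_D$ of the input and output generators on $[0,1]^K$. A system with finite mean queue length exists if and only if the roots coincide, and the queue can then be given exponential tails. In particular, every such flow can be turned into its time reversal. When the roots differ, we obtain an exact criterion for nondegenerate pairs in which each class has single arrivals. A stable system then exists if and only if the rates and asymptotic covariance matrices agree and $\Lambda_D>\Lambda_A$ except at $(1,\dots,1)$. Its queue has infinite mean, but any given moment of order below one can be made finite.
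\end{abstract}

\section{Introduction}

The analysis of a queueing network depends on knowing what a queue does to the flows that pass through it. By Burke's theorem \cite{Burke}, a stationary M/M/1 queue returns a Poisson process, and quasi-reversibility extends this fact to many multi-class systems \cite{Kelly}. Elsewhere, outputs are seldom as simple as inputs \cite{Daley}. Decomposition methods such as \cite{Whitt} therefore summarize a flow $A$ by a few parameters, among them
\begin{equation}\label{eq:params}
\lim_{t\to\infty}\frac{\E\,A(0,t]}{t}
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac{\mathrm{Cov}\big(A(0,t]\big)}{t}.
\end{equation}

Moka, Nazarathy and Scheinhardt \cite{MNS} showed that, under fluid stability and moment conditions, these parameters of the flows in a multi-class network depend neither on the service times nor on the policy. They equal the parameters of the network with zero service times. Stability thus imposes conservation laws on flows. This raises two questions. Are there further laws? And if an input and a desired output obey them, is there a stable system that turns one into the other \emph{exactly}?

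We answer both questions for Markovian flows with any number of classes, apart from degenerate boundary cases. The flows may be correlated in time and across classes. We assume light-tailed batches and phases that communicate without producing jobs. The system sees the input phase, may idle, and may release jobs at any time. Write
\[
\Lambda_A(z)=\lim_{t\to\infty}t^{-1}\log\E\,z^{A(0,t]},\qquad z\in[0,1]^K,
\]
and define $\Lambda_D$ likewise for the output. There are two regimes.

If the mean queue length is finite, the whole function $\Lambda$ is conserved, and nothing else is. Any two flows with the same $\Lambda$ can be turned into each other. If only stability is required, the parameters \eqref{eq:params} are conserved and $\Lambda$ can only increase. Conversely, when each class has single arrivals, every nondegenerate increase that keeps \eqref{eq:params} fixed is realized by a stable system. For example, some correlated flows can be made exactly Poisson, and this cannot be undone. The condition is a joint one. We exhibit three classes that cannot be reshaped together although any two of them can.

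The closest queueing result known to us is that of Berman and Westcott \cite{BW}. For a large class of stable lossless systems with renewal input, they show that a renewal output must have the same interval law as the input. The necessary conditions also have analogues in ergodic theory. The $\beta$-function of a Markov chain is preserved by codes with finite expected length \cite{Schmidt}, and a variance is preserved under a weaker moment condition \cite{HP}. Our construction for equal $\Lambda$ uses an intertwining of matrices, as in the theory of finite equivalence \cite{PT}. In that theory equal Perron roots do not suffice \cite{MT}, whereas our assumptions and an unbounded queue make them sufficient. Laplace transform inequalities also govern stochastic dominance between long random walks \cite{AN,Fritz}. Our problem differs in that the means are equal and the coupling must be stationary and causal.

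Section~\ref{sec:model} gives the model and the main theorem. The next four sections prove it. Section~\ref{sec:nec} derives the conservation laws. Section~\ref{sec:filter} describes systems through conditional laws and treats equal exponents. Section~\ref{sec:iid} contains the main construction, and Section~\ref{sec:markov} extends it to modulated flows. An example is in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\section{Model and Main Result}\label{sec:model}

There are $K$ classes. We write $z^q=\prod_i z_i^{q_i}$, $\sigma=\one-z$, and $|\cdot|$ for the $\ell^1$ norm. The \emph{cube} is $[0,1]^K$. An \emph{open face} of the cube is a product of $K$ sets, each equal to $\{0\}$, $(0,1)$ or $\{1\}$. Laws on $\Z_+^K$ are identified with their generating functions. A function \emph{vanishes to order $m$} if it is $O(|\sigma|^m)$ at $z=\one$.

\subsection*{Probabilistic Assumptions}

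A \emph{Markovian flow} has finitely many phases. A transition from phase $a$ to phase $a'$ that brings the batch $q\in\Z_+^K$ occurs at rate $M_q(a,a')$. Put $M(z)=\sum_qM_qz^q$, where the diagonal of $M_0$ is chosen so that $M(\one)$ is a generator. All flows are stationary. We use the following assumptions.
\begin{enumerate}
\item[(A1)] $M(z)$ converges in a polydisc of radius greater than $1$.
\item[(A2)] $M_0$ is irreducible.
\item[(A3)] For each class, some transition brings one job of that class and no other job.
\end{enumerate}
Poisson and irreducibly Markov-modulated Poisson flows with positive mean rates satisfy all three.

By (A2), for $z$ in the cube, $M(z)$ has a simple dominant eigenvalue $\Lambda(z)$, which we call the \emph{exponent}. It has a positive right eigenvector $r(z)$, normalized so that $r(\one)=\one$. Both are holomorphic near the cube, and $e^{-t\Lambda(z)}e^{tM(z)}$ converges there uniformly, to a matrix that is positive on the cube. The counts obey the law of large numbers and the central limit theorem. The rate vector and the asymptotic covariance matrix in \eqref{eq:params} are the gradient and the Hessian of $\Lambda(e^{\theta_1},\dots,e^{\theta_K})$ at $\theta=0$. See \cite[Chapter XI]{Asm} for these facts.

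\subsection*{Stable Systems}

The \emph{input} is a Markovian flow $A$ with phase $a(t)$ and data $M_A,\Lambda_A,r$. The \emph{target} is a Markovian flow with phase $b(t)$ and data $M_D,\Lambda_D,r'$. A \emph{stable system} consists of a $K$-class counting process $D$ and a $\Z_+^K$-valued process $Q$, on the whole time axis, with the following properties.
\begin{enumerate}
\item[(S1)] $Q(t')=Q(t)+A(t,t']-D(t,t']$ for $t<t'$.
\item[(S2)] Given the history of $(a,A,D,Q)$ up to $t$, the future of $(a,A)$ is that of the input started from $a(t)$.
\item[(S3)] The processes $a,Q$ and the increments of $A,D$ are jointly stationary.
\item[(S4)] $D$ has the law of the counting process of the target.
\end{enumerate}
Property (S2) says that the policy does not anticipate. It allows randomization and knowledge of the input phase. Work conservation is not required.

\subsection*{Main Result}

Put $\Delta=\Lambda_D-\Lambda_A$. The two flows have the same parameters \eqref{eq:params} exactly when $\Delta$ vanishes to order $3$.

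\begin{theorem}\label{thm:main}
Let the input and the target satisfy (A1) and (A2).

(i) If a stable system exists, then the two flows have the same rates and asymptotic covariance matrices. Moreover, on each open face of the cube, $\Delta$ is either identically zero or strictly positive.

(ii) A stable system with $\E|Q(0)|<\infty$ exists if and only if $\Delta=0$ on the cube. In that case there is one with $\E\,e^{c|Q(0)|}<\infty$ for some $c>0$.

(iii) Let both flows also satisfy (A3). Suppose that for some integer $m\ge3$ and some $c>0$, the function $\Delta$ vanishes to order $m$ and $\Delta(z)\ge c|\sigma|^m$ on the cube. Then for each $s\in(0,1)$ there is a stable system with $\E|Q(0)|^s<\infty$.
\end{theorem}

Call the pair of flows \emph{nondegenerate} if $\Delta$ is nonzero at every vertex of the cube other than $\one$, and the lowest nonzero homogeneous term of its Taylor series in $\sigma$ has no zero in $\mathbb{R}_+^K\setminus\{0\}$. For $K=1$ this just means that $\Lambda_A(0)\neq\Lambda_D(0)$.

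\begin{corollary}\label{cor:iff}
For a nondegenerate pair satisfying (A1)--(A3), a stable system exists if and only if the rates and asymptotic covariance matrices agree and $\Lambda_D>\Lambda_A$ on $[0,1]^K\setminus\{\one\}$.
\end{corollary}
\begin{proof}
Every open face other than $\{\one\}$ has a vertex other than $\one$ in its closure, so (i) gives necessity. Conversely, the conditions make the lowest Taylor term a form of degree $m\ge3$ that is positive on $\mathbb{R}_+^K\setminus\{0\}$. By compactness, (iii) applies.
\end{proof}

\begin{corollary}
Every flow satisfying (A1) and (A2) can be turned into its time reversal by a stable system whose queue has exponential tails.
\end{corollary}
\begin{proof}
The matrix $M(z)$ of the reversed flow is similar to $M_A(z)^{\mathsf T}$.
\end{proof}

The necessary conditions apply to the networks of \cite{MNS}. Consider a stationary open network with Bernoulli routing, whose exogenous arrivals satisfy (A1) and (A2). Draw the whole route of each job when it arrives, and select some inter-class flows. Let $A$ be their zero service time versions, which again satisfy (A1) and (A2). Let $D$ be the true flows, and let $Q$ count the future passes of the jobs now present. Then (S1)--(S3) hold, and $Q$ has finite mean if the queue lengths do. Hence (i) and the necessity in (ii) constrain any Markovian law satisfying (A1) and (A2) that these flows could have, for all service times and policies.

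\section{The Conservation Laws}\label{sec:nec}

Fix a stable system, and let $\cF_t$ be generated by the output up to time $t$. By (S4), conditional expectations of functions of $b(t)$ given $\cF_t$ make sense as functionals of the output path. For $z$ in the cube put
\[
\rho_t(z)=\E\big[r'_{b(t)}(z)\mid\cF_t\big],\qquad
h_t(z)=\E\big[z^{Q(t)}r_{a(t)}(z)\mid\cF_t\big]\big/\rho_t(z).
\]
If the set $I=\{i:z_i=0\}$ is nonempty, we read $\prod_{i\in I}z_i^{Q_i}$ as the indicator that $(Q_i)_{i\in I}$ equals a fixed minimal point of its support. Then $h_t(z)$ is bounded, is not almost surely zero, and is within constant factors of $\E[z^{Q(t)}\mid\cF_t]$. Let $\Prob_z$ be the law on output paths whose density on $\cF_t$, for $t\ge0$, is the martingale $z^{D(0,t]}e^{-t\Lambda_D(z)}\rho_t(z)/\rho_0(z)$.

\begin{lemma}\label{lem:mart}
For $t,u\ge0$ we have $\E_z[h_{t+u}(z)\mid\cF_t]=e^{-u\Delta(z)}h_t(z)$.
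\end{lemma}
\begin{proof}
By (S1), $z^{D(t,t+u]}z^{Q(t+u)}=z^{Q(t)}z^{A(t,t+u]}$. Minimality makes this true under our convention as well. Multiply by $r_{a(t+u)}(z)$ and condition on the joint history at $t$. By (S2) the result is $e^{u\Lambda_A(z)}z^{Q(t)}r_{a(t)}(z)$. Now condition on $\cF_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
The differences $A(0,t]-D(0,t]$ are tight. The law of large numbers and the central limit theorem give equal rates and covariances. Since $h$ is bounded, Lemma~\ref{lem:mart} gives $\Delta\ge0$.

Suppose that $z,z'$ lie in one open face and $\Delta(z)=0<\Delta(z')$. Fix $u>0$. By Lemma~\ref{lem:mart} and Markov's inequality, there are constants $C$ and $C_u$ such that the event
\[
h_{t+u}(z')\le Ce^{-u\Delta(z')},\qquad |D(t,t+u]|\le C_u
\]
has $\Prob_{z'}$-probability at least $1/2$ given $\cF_t$. On this event the conditional densities of $\Prob_z$ and $\Prob_{z'}$ are comparable. So its $\Prob_z$-probability given $\cF_t$ is at least a constant $c_u>0$. It therefore occurs $\Prob_z$-almost surely for infinitely many $t\in u\Z_+$.

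For small $\kappa>0$ we have $z_i\le (z_i')^\kappa$ for all $i$, so Jensen's inequality gives $h_t(z)\le Ch_t(z')^\kappa$. As $u$ is arbitrary, $\liminf_t h_t(z)=0$ under $\Prob_z$. But $h_t(z)$ is a bounded $\Prob_z$-martingale with positive mean, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:rigid}
If $\E|Q(0)|<\infty$, then $\Delta=0$ on the cube.
\end{proposition}
\begin{proof}
Let $\bar\lambda$ be the common rate vector. Poisson's equation gives functions $f,f'$ of the phases such that $A(0,t]-\bar\lambda t+f(a(t))$ is a martingale in the joint filtration and $D(0,t]-\bar\lambda t+\E[f'(b(t))\mid\cF_t]$ is an $\cF_t$-martingale. By (S1),
\[
\E[Q(t)+f(a(t))\mid\cF_t]-\E[f'(b(t))\mid\cF_t]
\]
is an integrable stationary $\cF_t$-martingale. Such a martingale does not change with time. Since the output is ergodic, it is deterministic. Hence $\E[Q(t)\mid\cF_t]$ is bounded by a constant. For $z\in(0,1]^K$, Jensen's inequality bounds $h_t(z)$ away from zero, and Lemma~\ref{lem:mart} gives $\Delta(z)=0$. Continuity covers the rest of the cube.
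\end{proof}

\section{The Filter View}\label{sec:filter}

Cut time into slots of length $n$. Let $X_t$ be the arrivals in slot $t$ and $a_t$ the phase at its end. A \emph{rule} uses independent randomization to choose an initial stock $Q_0$. At the end of slot $t$ it chooses a batch $Y_t\le Q_{t-1}+X_t$, and possibly some labels, from the input seen so far. It sets $Q_t=Q_{t-1}+X_t-Y_t$.

\begin{lemma}\label{lem:slots}
Suppose a rule produces pairs $(b_t,Y_t)$ that, from some slot on, have the law of the target sampled at slots of length $n$. If $\sup_t\E|Q_t|^s<\infty$, there is a stable system with $\E|Q(0)|^s<\infty$. The same holds for the existence of an exponential moment.
\end{lemma}
\begin{proof}
Average the laws of the first $T$ shifts of the sequence $(a_t,X_t,b_t,Y_t,Q_t)$, and take a weak limit point as $T\to\infty$. The limit is stationary and has the moment bound, by Fatou's lemma. The output law and the slotted form of (S2) are identities between finite-dimensional distributions, so they persist.

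Fill in the input within each slot according to its conditional law given $(a_{t-1},a_t,X_t)$. During slot $t+1$, release the batch $Y_t$ along a path of the target conditioned on $(b_{t-1},b_t,Y_t)$. The queue during that slot lies between $Q_t$ and $Q_t+Y_t+X_{t+1}$. Finally shift the slots by an independent uniform offset.
\end{proof}

We specify rules through their \emph{filters}, the conditional laws of the queue given what has been emitted.

\begin{lemma}\label{lem:filter}
Let $Z_0,Z_1,\dots$ be a process of countably valued marks, and let $Y_t$ be a function of $Z_t$. Let $\pi_t$ be a law on pairs (queue, input phase) that depends on $Z_0,\dots,Z_t$, written as a row vector of generating functions. Suppose that $\E\pi_0(\one)$ is the stationary law of the input phase and that
\begin{equation}\label{eq:filter}
\E\big[z^{Y_t}\pi_t(z)\mid Z_0,\dots,Z_{t-1}\big]=\pi_{t-1}(z)\,e^{nM_A(z)} .
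\end{equation}
Then some rule emits marks with the law of $Z$, and $\pi_t$ is the conditional law of $(Q_t,a_t)$ given the marks so far.
\end{lemma}
\begin{proof}
Draw $(Z_0,Q_0)$ given $a_0$ according to $\pi_0$. Suppose the claim holds at $t-1$. Given the earlier marks, the right side of \eqref{eq:filter} is the law of $(Q_{t-1}+X_t,a_t)$. The left side is the law of $(Q_t+Y_t,a_t)$ under the desired joint law of $(Z_t,Q_t,a_t)$. So draw $(Z_t,Q_t)$ from that joint law, conditioned on the observed value of $(Q_{t-1}+X_t,a_t)$.
\end{proof}

The next lemma is a variant of P\'olya's positivity theorem \cite{Polya}.

\begin{lemma}\label{lem:polya}
Let $f$ be holomorphic in a polydisc of radius greater than $1$ and positive on the cube. For $\rho<1$ close to $1$ and all large $N$, the series $f(z)\prod_i(1-\rho z_i)^{-N}$ has positive coefficients.
\end{lemma}
\begin{proof}
Choose $\rho$ so that $f>0$ on $[0,1/\rho]^K$ and $\sum_j|f_j|\rho^{-|j|}<\infty$. The coefficient of $z^q$, divided by that of $\prod_i(1-\rho z_i)^{-N}$, is
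\[
\sum_{j\le q}f_j\rho^{-|j|}\prod_i\frac{q_i(q_i-1)\cdots(q_i-j_i+1)}{(N+q_i-1)\cdots(N+q_i-j_i)} .
\]
Each fraction lies in $[0,1]$ and, for fixed $j$, differs from $(q_i/(N+q_i))^{j_i}$ by $O(1/N)$ uniformly in $q$. So the sum is uniformly close to a value of $f$ on $[0,1/\rho]^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Necessity is Proposition~\ref{prop:rigid}. Suppose $\Delta=0$. For large $c$, the matrices $M=M_A+cI$ and $M'=M_D+cI$ are primitive on the cube, with a common Perron root $\chi$. Let $g$ be the monic greatest common divisor of their characteristic polynomials, over the field of meromorphic functions on a polydisc of radius greater than $1$. Write the two polynomials as $gg_1$ and $gg_2$. The coefficients of $g,g_1,g_2$ are locally bounded, hence holomorphic. B\'ezout's identity gives $g(\chi)=0$ on the cube. Since $\chi$ is simple and is the largest real eigenvalue, $g'(\chi)$, $g_1(\chi)$ and $g_2(\chi)$ are positive.

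Write $(g(x)-g(y))/(x-y)=\sum c_{ij}x^iy^j$, let $E$ be the rectangular matrix of ones, and put
\[
F_0=\sum_{i,j}c_{ij}\,(M')^i\,g_2(M')\,E\,g_1(M)\,M^j .
\]
The Cayley--Hamilton theorem gives $M'F_0=F_0M$. If $l'$ is the left Perron vector of $M'$, then $l'F_0$ is a multiple of the left Perron vector of $M$. The multiple is positive, since $l'F_0r=g'(\chi)g_1(\chi)g_2(\chi)\,l'Er>0$. Hence $(M'/\chi)^jF_0$ converges uniformly on the cube to a positive matrix. For large $j$, apply Lemma~\ref{lem:polya} to the entries of $(M')^jF_0$, with a common factor. This gives a matrix $F$ of series with positive coefficients, convergent in a polydisc of radius greater than $1$, with $M_DF=FM_A$.

The vector $F(\one)\one$ is annihilated by $M_D(\one)$, so we may scale $F(\one)$ to be stochastic. It then maps the stationary law of $b$ to that of $a$. Take $Z_t=(b_t,Y_t)$ to be the sampled target and $\pi_t$ to be row $b_t$ of $F$. Then \eqref{eq:filter} is the identity $e^{nM_D}F=Fe^{nM_A}$. Lemmas~\ref{lem:filter} and~\ref{lem:slots} finish the proof.
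\end{proof}

\section{Independent Batches}\label{sec:iid}

From now on $m\ge3$ and $s\in(0,1)$ are fixed, and $f\equiv g$ means that $f-g$ vanishes to order $m$.

\begin{proposition}\label{prop:iid}
Let $\mu,\nu$ be laws on $\Z_+^K$ with exponential tails that charge every point of $\{0,1\}^K$. Suppose that $\nu\equiv\mu$ and that $\nu(z)-\mu(z)\ge c|\sigma|^m$ on the cube for some $c>0$. Then some rule turns i.i.d.\ batches of law $\mu$ into i.i.d.\ batches of law $\nu$, with $\sup_t\E|Q_t|^s<\infty$.
\end{proposition}

\subsection*{A Game with Coins}

Let $\rho(z)=\prod_i(2+z_i)/3$. This is the law of a vector $\omega$ of independent coins with $\Prob(\omega_i=1)=1/3$. Fix $\eta_0\in(0,1)$ such that $\mu,\nu\ge\eta_0\rho$ as measures. For a large integer $J$ put $\mu_j=\mu+j(\nu-\mu)/J$. Rules can be placed in series, so it suffices to turn $\mu_j$ into $\mu_{j+1}$. Put
\[
\eta=\frac1{\eta_0J},\qquad \Psi=\frac{\nu-\mu}{\rho},\qquad F=1-\eta\Psi,\qquad d_p(\zeta)=(1-p)\zeta-2p .
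\]

The marks are i.i.d. With probability $\eta_0$ the slot is a \emph{round}, and its output is a coin vector $\omega$. Otherwise the output has law $(\mu_{j+1}-\eta_0\rho)/(1-\eta_0)$. The filter changes only in rounds, where it is multiplied by
\begin{equation}\label{eq:move}
F(z)\Big(1+\sum_i d_{\omega_i}(z_i)\,u_i(z)\Big).
\end{equation}
The \emph{bets} $u_i$ are chosen before $\omega$ is seen, and satisfy $u_i(\one)=0$. We have $\E[z^\omega d_{\omega_i}(z_i)]=0$ and $\mu_{j+1}-\eta_0\rho(1-F)=\mu_j$. So \eqref{eq:filter} holds for any bets. The difficulty is to keep the filter nonnegative.

Let $\varphi_t=\sum_q\varphi_{t,q}z^q$ be the sum of an initial function that vanishes at $\one$ and the logarithms of the first $t$ factors \eqref{eq:move}. We shall find bets and constants $\beta_q\ge0$ such that
\begin{equation}\label{eq:goal}
\varphi_{t,q}\ge-\beta_q\ \ (q\ne0),\qquad \sum_q\beta_q|q|^s<\infty,\qquad \sup_t\E\sum_q|\varphi_{t,q}||q|^s<\infty,
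\end{equation}
where the first inequality holds for all $t$ and \emph{all} outcomes. Then $\exp(\varphi_t+\sum_q\beta_q(z^q-1))$ is a compound Poisson law. Its moment of order $s$ is at most $\sum_q(\varphi_{t,q}+\beta_q)|q|^s$. By Lemma~\ref{lem:filter}, \eqref{eq:goal} proves Proposition~\ref{prop:iid}.

The plan is as follows. If the coins behave as if their means were $p$, a bet adds about $\sum_id_{p_i}u_i$ to $\varphi$. So we can exchange two functions that agree at the common zero of the $d_{p_i}$. For typical coins this zero is near $\one$. We then exchange the accumulated terms $\log F$ for a function spread over a larger scale, which is smaller because $m\ge3$. When the coins are atypically low, the sign of $\Psi$ lets us exchange them for a function with nonnegative coefficients off the origin. Any amount of such a function can be stored.

\subsection*{Analytic Tools and Forecasts}

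Fix $r_0\in(1,2)$ such that $\Psi$ is holomorphic in a polydisc of radius greater than $r_0$. For large $\lambda$ let
\[
\Omega(\lambda)=\{\zeta\in\mathbb{C}:\ |\zeta|<r_0+1/\lambda,\ \ \mathrm{Re}\,\zeta<1+1/\lambda+|\mathrm{Im}\,\zeta|\}.
\]
Such domains are standard in singularity analysis \cite{FO}. Let $\|f\|_\lambda$ be the supremum of a holomorphic $|f|$ on $\Omega(\lambda)^K$. The set $\Omega(2\lambda)$ lies at distance at least $c/\lambda$ from the complement of $\Omega(\lambda)$. For $z_i\in\Omega(\lambda)$ the argument of $\sigma_i+1/\lambda$ is less than $3\pi/4$ in absolute value, so
\begin{equation}\label{eq:sector}
|1+t\sigma_i|\ge c\,(1+t|\sigma_i|),\qquad 0\le t\le\lambda/2 .
\end{equation}
The \emph{coordinates at scale} $\ell\in[1,\lambda/2]$ are $x_i=\sigma_i/(1+(\ell-1)\sigma_i)$. By \eqref{eq:sector}, $\|x_i\|_\lambda\le C/\ell$. For a vector $r=(r_\alpha)_{|\alpha|=m}$ of numbers or functions, write $x\cdot r=\sum_\alpha x^\alpha r_\alpha$.

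\begin{lemma}\label{lem:tools}
Let $\|f\|_\lambda\le1$. The constants below do not depend on $\lambda$ or $\ell$.

(a) The coefficients of $f$ satisfy $|f_q|\le CE_\lambda(q)$, where $E_\lambda(q)=\prod_i(1+1/\lambda)^{-q_i}/(q_i+1)$. Also $\sum_qE_\lambda(q)|q|^s\le C\lambda^s\log^K\lambda$.

(b) We have $f=T+x\cdot r$ with $\|r\|_\lambda\le C\lambda^m$. Here $T$ is the unique polynomial in $x$ of degree less than $m$ with $T\equiv f$. Its coefficient of $x^\alpha$ is at most $C\lambda^{|\alpha|}$ in modulus.

(c) For $p\in[0,1]^K$ let $\bar z_i=\min\{2p_i/(1-p_i),\,1+1/(2\lambda)\}$. There are functions $\cD_if$, linear in $f$ and pointwise continuous in $p$, such that
\[
f(z)-f(\bar z)=\sum_id_{p_i}(z_i)\,\cD_if(z),\qquad \|\cD_if\|_{2\lambda}\le C\lambda .
\]
\end{lemma}
\begin{proof}
(a) Apply Cauchy's formula in each variable along contours tending to the boundary of $\Omega(\lambda)$. On the two straight pieces, $|\zeta|\ge1+1/\lambda+t/\sqrt2$ at distance $t$ from the vertex. This gives the first bound, and the second is a direct summation.

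(b) Change the variables to $1$ one at a time. This gives $f-f(\one)=\sum_i\sigma_if_i$. The maximum principle gives $|f_i|\le C\min(\lambda,1/|\sigma_i|)$. Hence $f-f(\one)=\sum_ix_i\tilde f_i$ with $\|\tilde f_i\|_\lambda\le C\lambda$. Iterate $m$ times.

(c) In the same way, $f-f(\bar z)=\sum_i(z_i-\bar z_i)f_i$ with $\|f_i\|_\lambda\le C\lambda$. It remains to bound $(z_i-\bar z_i)/d_{p_i}(z_i)$ on $\Omega(2\lambda)$. Let $\zeta=2p_i/(1-p_i)$ be the zero of $d_{p_i}$. If $\zeta=\bar z_i$, the ratio is $1/(1-p_i)\le2$. Otherwise $\bar z_i$ is the vertex of $\Omega(2\lambda)$ and $|z_i-\bar z_i|\le\sqrt2|z_i-\zeta|$, which suffices for $p_i\le3/4$. For $p_i>3/4$ we have $|d_{p_i}|\ge1$.
\end{proof}

The means $p$ come from deterministic calibration, also called defensive forecasting \cite{KF,VTS}. We include the short proof.

\begin{lemma}\label{lem:forecast}
In each of $n$ rounds let $f^1_t,\dots,f^I_t:[0,1]^K\to[-1,1]^K$ be continuous tests, which may depend on earlier rounds. One can choose $p_t$ before seeing $\omega_t$ so that, for all outcomes, all $j$ and all $t'\le n$,
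\[
\Big|\sum_{t\le t'}\langle f^j_t(p_t),\omega_t-p_t\rangle\Big|\le C\sqrt{n\log(2I)} .
\]
\end{lemma}
\begin{proof}
Let $S_j$ be the current sums and $b=\sqrt{\log(2I)/n}$. We may assume $b\le1$. Put $V(p)=\sum_j\sinh(bS_j)f^j_t(p)$. By Brouwer's theorem, some $p$ is the projection of $p+V(p)$ on the cube. Then $\langle V(p),\omega-p\rangle\le0$ for every $\omega$. With this choice $\sum_j\cosh(bS_j)$ grows by a factor of at most $1+Cb^2$ per round. So $b|S_j|\le\log(2I)+Cb^2n$.
\end{proof}

\subsection*{One Level of the Construction}

Write $\Psi=\sigma\cdot P(z)$ with $P(z)$ holomorphic in a polydisc of radius greater than $r_0$, and put $P=P(\one)$. The form $\sigma\cdot P$ is positive on $\mathbb{R}_+^K\setminus\{0\}$. Choose $c_0,\kappa,\varrho\in(0,1)$ so that:
\begin{itemize}
\item $\Psi\ge2c_0|\sigma|^m$ on the cube;
\item $x\cdot r\ge c_0|x|^m$ for real $x,r$ with $|r-P|\le\kappa$ and $\min_ix_i\ge-\kappa|x|$;
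\item $\varrho\,|x\cdot P|\le2^{-m-1}c_0|x|^m$ for all real $x$.
\end{itemize}
The remaining constants are chosen in this order. Take $\theta>0$ small and a rational $\gamma\in(0,(1-s)/4]$. Take $R\ge4/\varrho$ large, with $R$ and $R^\gamma$ powers of two. Take integers $C_1\ge5/(1-s)$ and $C_2\ge(2m+1)C_1+7$. Finally take a large power of two $n_0$, and $J$ such that $n_0^{-2}/2\le\eta\le n_0^{-2}$. For each \emph{level} $k\ge0$ put
\begin{gather*}
\ell_k=R^k,\qquad\theta_k=2^{-k}\theta,\qquad\lambda_k=\ell_{k+1}/\theta_k^2,\qquad\kappa_k=(1-2^{-k-1})\kappa,\\
n_k=n_0\ell_k^{2+2\gamma},\qquad N_k=2^{k+1}n_k,\qquad\eps_k=\ell_k/\sqrt{n_k},\qquad\delta_k=\eta N_k\ell_k^{-m},\\
B_{k,j}=N_k^{C_2^j}\ \ (j\ge0),\qquad L_{k,j}=B_{k,j-1}^{C_1}\ \ (j\ge1),\qquad\tau_k=B_{k,1}^{-3}.
\end{gather*}
Since $m\ge3$, we have $\delta_k\le2^{k+1}\ell_k^{2\gamma-1}$.

We write $U\lesssim V$ if $U\le C(2^k\log N_k)^{C'}V$, where $C'$ depends only on $m$ and $K$, and $C$ does not depend on $k$ or $n_0$. For example $\lambda_k\lesssim\ell_k$. The notation is used finitely often, so $R$ may depend on all the exponents $C'$. For large $R$, any quantity that is $\lesssim\eps_k^{1/4}$ is then at most $2^{-k}o(1)$ as $n_0\to\infty$, uniformly in $k$.

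Within one level we drop the index $k$. We write $x,x'$ for the coordinates at scales $\ell=\ell_k$ and $\ell'=\ell_{k+1}$. On the real box $\mathcal R=[0,1+1/(2\lambda)]^K$ define
\[
y(z)=\min\big\{1,\ \big(\ell'\max_i\sigma_i/\theta_k-1\big)^+\big\}.
\]
A function $X=-\eta N\,x\cdot r$, with $r$ real at real points, is \emph{admissible with amount} $a\in[\varrho^k,1]$ if $\|r\|_\lambda\le C_0a$ and, on $\mathcal R$,
\begin{equation}\label{eq:adm}
|r-aP|\le\kappa_ka\quad\text{where }y<1,\qquad x\cdot r\ge c_0a|x|^m\quad\text{where }y>0 .
\end{equation}
Here $C_0$ is a large constant that depends only on $\Psi$. Where $y>0$ we have $\min_ix_i\ge-2\theta_k|x|$. So for small $\theta$, the bound $\|r-aP\|_\lambda\le\kappa_ka$ implies admissibility. Also $N_0\log F$ is admissible at level $0$ with amount $1$. Indeed, there $x=\sigma$ and $r=P(z)(1+O(\eta))$. Where $y>0$, moving $z$ into the cube changes $\Psi$ by only $O(\theta|\sigma|^m)$.

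\begin{lemma}\label{lem:level}
Let $X$ be admissible with amount $a$. Let $1=W_0\ge W_1\ge\cdots$ tend to $0$, and put $w_j=W_{j-1}-W_j$. There are bets for $n$ rounds such that, for all outcomes,
\begin{equation}\label{eq:split}
X+\sum_{t=1}^n\log\Big(1+\sum_id_{\omega_{t,i}}u_{t,i}\Big)=-\eta N\,x'\cdot r'+\sum_{j\ge1}(H_j+H_j'),
\end{equation}
with the following properties.

(a) $\|r'-a'P\|_{\lambda_{k+1}}\le(\kappa_k+2^{-k-3}\kappa)a'$ for some $a'\in[\varrho a,a]$.

(b) $H_j+H_j'\equiv0$. There is a random $g\in[0,1]$ with $\E g\le\tau$ such that
\[
\|H_j\|_\lambda\le Nw_jg,\qquad\|H_j'\|_{2L_j}\le Nw_jg/L_j,
\]
and the coefficient of $H_j$ at each $q\ne0$ is at least $w_j(g-\tau)\,\delta\eps^{1/4}E_{\lambda/2}(q)$.

(c) Each partial sum on the left of \eqref{eq:split} has the form $f+\sum_jf_j$, with $\|f\|_{4\lambda}\lesssim\delta$ and $\|f_j\|_{2L_j}\le N/L_j$.
\end{lemma}

\begin{proof}
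\emph{Step 1: two exchanges.} For a forecast $p$, take $\bar z$ and $\cD_i$ from Lemma~\ref{lem:tools}(c), and write $y=y(\bar z)$. Put $\tilde r_\alpha=r_\alpha\prod_i(x_i/x_i')^{\alpha_i}$, so that $x\cdot r=x'\cdot\tilde r$ and $\|\tilde r\|_\lambda\lesssim a$. Let $c(p)=\tilde r(\bar z)$. If $y<1$ then $x_i/x_i'=1+O(\theta_k)$ at $\bar z$, uniformly in $R$. For small $\theta$ this gives
\begin{equation}\label{eq:typ}
|c(p)-aP|\le(\kappa_k+2^{-k-4}\kappa)a\qquad\text{if }y<1 .
\end{equation}
The first exchange uses $u_i(p)=\eta N\,x'\cdot\cD_i\tilde r$, which satisfies
\begin{equation}\label{eq:u}
\sum_id_{p_i}u_i(p)=-X-\eta N\,x'\cdot c(p),\qquad u_i(p)\equiv0,\qquad\|u_i(p)\|_{2\lambda}\lesssim a\delta\ell .
\end{equation}

For the second exchange let $G_0=\prod_i\big(1-\log(1-z_i/(1+2/\lambda))\big)$ and
\[
G=-\ell'\sum_ix_i'+\frac{\theta_k}{20\|G_0\|_\lambda}\big(G_0-G_0(\one)\big).
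\]
Then $G(\one)=0$ and $\|G\|_\lambda\le C$. The coefficients of $-x_i'$ are nonnegative off the origin, and $\|G_0\|_\lambda\lesssim1$. So $G_q\gtrsim E_{\lambda/2}(q)$ for $q\neq0$. If $y>0$, then $G(\bar z)\le-\theta_k/5$. In that case \eqref{eq:adm} and $|x'(\bar z)|\le2|x(\bar z)|$ also give
\[
x'(\bar z)\cdot\big(c(p)-\varrho aP\big)\ge\tfrac12c_0a|x(\bar z)|^m\gtrsim a\ell^{-m}.
\]
Hence there is a number $\Gamma(p)$ with $a\delta y\lesssim\Gamma(p)\lesssim a\delta y$ such that
\[
f_p=\eta Ny\;x'\cdot\big(c(p)-\varrho aP\big)+\Gamma(p)G
\]
vanishes at $\bar z$. It also vanishes at $\one$. If $y>0$, let $\psi=\sum_ix_i'(\bar z)x_i'/\sum_ix_i'(\bar z)^2$. This function is $0$ at $\one$ and $1$ at $\bar z$, and $\|\psi\|_\lambda\lesssim1$. Put $v_i(p)=\psi\,\cD_if_p-f_p\,\cD_i\psi$, and put $v_i(p)=0$ if $y=0$. Then $v_i(p)$ is pointwise continuous in $p$, and
\begin{equation}\label{eq:v}
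\sum_id_{p_i}v_i(p)=f_p,\qquad v_i(p)(\one)=0,\qquad\|v_i(p)\|_{2\lambda}\lesssim a\delta\ell y .
\end{equation}

\emph{Step 2: the bets.} Write $y_t$ for the value of $y$ at the forecast $p_t$. The second exchange is switched on gradually. Put $g_0=0$ and
\[
\chi_t=\min\{1,(\tau+g_{t-1})/\sqrt\eps\},\qquad g_t=g_{t-1}+\chi_ty_t/n .
\]
Let $\Xi_j=\big(1-\prod_i(1+L_j\sigma_i)^{-1}\big)^{m-1}$. The bet in round $t$ is
\[
u_{t,i}=\frac1n\Big(u_i(p_t)+\chi_tv_i(p_t)\sum_jw_j\Xi_j\Big).
\]
The resulting factor is $1+U_t+V_t\sum_jw_j\Xi_j$, where
\[
U_t=\frac1n\sum_id_{\omega_{t,i}}u_i(p_t),\qquad V_t=\frac{\chi_t}n\sum_id_{\omega_{t,i}}v_i(p_t).
\]
Both are uniformly small. We have $U_t\equiv0$ and $V_t\Xi_j\equiv0$. Write $V_t=\sum_i\sigma_iV_{t,i}$ as in the proof of Lemma~\ref{lem:tools}(b). Since $\Xi_j-1$ is divisible by $\prod_i(1+L_j\sigma_i)^{-1}$, \eqref{eq:sector} gives
\begin{equation}\label{eq:far}
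\|\Xi_j\|_{2L_j}\le C,\qquad\|V_t(\Xi_j-1)\|_{2L_j}\le C\lambda\|V_t\|_{2\lambda}/L_j .
\end{equation}

\emph{Step 3: the forecasts.} Note that $d_{\omega_i}-d_{p_i}=-(2+z_i)(\omega_i-p_i)$. Apply Lemma~\ref{lem:forecast} with the following tests. At each point of a $1/(n\lambda)$-net of $\Omega(4\lambda)^K$, take the real and imaginary parts of
\[
\big((2+z_i)u_i(p)\big)_i\qquad\text{and}\qquad 2^h\chi_t\,1\{\chi_t\le2^{-h}\}\big((2+z_i)v_i(p)\big)_i,\quad 0\le h\le\log_2(1/\tau),
\]
normalized using the bounds in \eqref{eq:u} and \eqref{eq:v}. Add the test $y\,(p^\circ-p)/\|p^\circ-p\|_2$, where $p^\circ=\one/3$. The logarithm of the number of tests is $\lesssim1$. Cauchy's estimate extends the resulting bounds from the net to all of $\Omega(4\lambda)^K$. Since $\chi_t$ is nondecreasing, we get for all $t'\le n$
\begin{align}
\Big\|\sum_{t\le t'}\Big(U_t+\frac{X+\eta N\,x'\cdot c(p_t)}n\Big)\Big\|_{4\lambda}&\lesssim a\delta\eps,\label{eq:calU}\\
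\Big\|\sum_{t\le t'}\Big(V_t-\frac{\chi_tf_{p_t}}n\Big)\Big\|_{4\lambda}&\lesssim a\delta\eps\chi_{t'}\le a\delta\sqrt\eps\,(\tau+g_n).\label{eq:calV}
\end{align}
The bounds in \eqref{eq:u} and \eqref{eq:v} give directly
\begin{equation}\label{eq:quad}
\sum_t\|U_t\|_{2\lambda}^2\lesssim a\delta\eps^2,\qquad\sum_t\|V_t\|_{2\lambda}^2\lesssim a\delta\eps^2g_n,\qquad\sum_t\|V_t\|_{2\lambda}\lesssim a\delta\ell g_n .
\end{equation}
While $\chi_t<1$, round $t$ multiplies $\tau+g_{t-1}$ by $1+y_t/(n\sqrt\eps)$. Hence
\begin{equation}\label{eq:lag}
\frac1n\sum_t(1-\chi_t)y_t\le C\sqrt\eps\log(1/\tau)\lesssim\sqrt\eps .
\end{equation}

Put $g=ag_n$. If $y_t>0$, then $\|p^\circ-p_t\|_2\gtrsim1/\ell$. The last test therefore gives $\sum_ty_t\lesssim\ell(\sqrt n+|S|)$, where $S$ is a sum of $n$ bounded martingale differences. By Azuma's inequality, $|S|\le\sqrt n\,\eps^{-1/4}$ except with probability $2\exp(-c/\sqrt\eps)\le\tau/4$. On that event $n^{-1}\sum_ty_t\lesssim\eps^{3/4}$, so this average is at most $\sqrt\eps/2$, and $g_n\le(e^{1/2}-1)\tau$. Thus $\E g\le\tau$.

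\emph{Step 4: the decomposition.} Put $\Theta_j=W_j+\sum_{h\le j}w_h\Xi_h$ and
\[
H_j'=\sum_t\big[\log(1+U_t+V_t\Theta_j)-\log(1+U_t+V_t\Theta_{j-1})\big].
\]
Since $\Theta_j-\Theta_{j-1}=w_j(\Xi_j-1)$, the bound on $H_j'$ follows from \eqref{eq:far} and \eqref{eq:quad}. The left side of \eqref{eq:split} equals
\[
X+\sum_t\log(1+U_t+V_t)+\sum_jH_j' .
\]
The same identity for partial sums, with \eqref{eq:calU}--\eqref{eq:quad}, proves (c).

Let $\bar\Gamma=n^{-1}\sum_t\chi_t\Gamma(p_t)$, so that $\delta g\lesssim\bar\Gamma\lesssim\delta g$. Let $T_j$ be the polynomial in $x'$ of degree less than $m$ with
\[
T_j\equiv\sum_t\big[\log(1+W_{j-1}V_t)-\log(1+W_jV_t)\big]-w_j\bar\Gamma G,
\]
and put $H_j=w_j\bar\Gamma G+T_j$. Since $U_t+V_t\Theta_j\equiv W_jV_t$, we have $H_j+H_j'\equiv0$. Lemma~\ref{lem:tools}(b) and the last bound in \eqref{eq:quad} give $\|H_j\|_\lambda\le Nw_jg$.

Each bracket in the definition of $T_j$ is $w_jV_t+O(w_j|V_t|^2)$, and $n^{-1}\sum_t\chi_tf_{p_t}\equiv\bar\Gamma G$. So \eqref{eq:calV}, \eqref{eq:quad} and Lemma~\ref{lem:tools}(b) give $\|T_j\|_{\lambda/2}\lesssim w_j\delta\sqrt\eps\,(\tau+g)$. This bound holds on the larger domain because $T_j$ is a polynomial in $x'$. By Lemma~\ref{lem:tools}(a), for $q\neq0$ and large $n_0$,
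\[
|T_{j,q}|\le w_j(\tau+g)\,\delta\eps^{1/4}E_{\lambda/2}(q),\qquad\bar\Gamma G_q\ge2g\,\delta\eps^{1/4}E_{\lambda/2}(q).
\]
This proves (b).

What is left of \eqref{eq:split} is $X+\sum_t\log(1+U_t+V_t)-\bar\Gamma G-\sum_jT_j$. It vanishes to order $m$, by the definition of the $T_j$. By \eqref{eq:calU}--\eqref{eq:lag} it differs from
\[
-\eta N\,x'\cdot\frac1n\sum_t\big[(1-y_t)c(p_t)+y_t\varrho aP\big]
\]
by a function with norm $\lesssim a\delta\sqrt\eps$ on $\Omega(4\lambda)^K$. By Lemma~\ref{lem:tools}(b), that function is $-\eta N\,x'\cdot e$ with $\|e\|_{4\lambda}\lesssim a\sqrt\eps$. Put $a'=an^{-1}\sum_t(1-y_t+\varrho y_t)$. Then (a) follows from \eqref{eq:typ}, as $\lambda_{k+1}\ge4\lambda$.
\end{proof}

\subsection*{Storage}

Level $k$ applies Lemma~\ref{lem:level} repeatedly, and we call each application a \emph{run}. The term $H_j+H_j'$ goes to \emph{store} $j$. A store must not receive too much, and the negative terms $-\tau$ must not accumulate. We arrange both through the weights.

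Put $S_0=1$, $S_j=B_j$ for $j\ge1$, and $\tau^{(j)}=S_{j+1}^{-3}$, so that $\tau^{(0)}=\tau$. Divide the runs into consecutive \emph{$j$-windows} of $S_j$ runs. The windows are nested. In each run take $W_j=\xi_1\cdots\xi_j$. For a set $I$ of runs put $g^{(j)}(I)=\sum_IW_jg$. At the start of each $j$-window set $\xi_j=\tau^{(j)}$. After each $(j-1)$-window $I$ inside it, replace $\xi_j$ by
\[
\min\big\{1,\ \xi_j\big(1+g^{(j-1)}(I)/S_{j-1}\big)\big\}.
\]
In any given run, $\xi_j=\tau^{(j)}$ for all large $j$. So $W_j\to0$.

\begin{lemma}\label{lem:store}
For every initial segment $I$ of a $j$-window, $j\ge1$,
\[
\sum_Iw_jg\le S_{j-1}\big(1+\log_2(1/\tau^{(j)})\big),\qquad\E\sum_Iw_jg\le S_j^{-2},\qquad\sum_Iw_j(g-\tau)\ge-S_j^{-2}.
\]
\end{lemma}
\begin{proof}
Note that $w_j=(1-\xi_j)W_{j-1}$, and that $\xi_j$ is constant on $(j-1)$-windows. The first bound follows from $1+u\ge2^u$ on $[0,1]$, because nothing is added once $\xi_j=1$.

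Next we claim that $g^{(j)}$ of a $j$-window has conditional mean at most $\tau^{(j)}$ given the past. For $j=0$ this is Lemma~\ref{lem:level}(b). For $j\ge1$,
\[
g^{(j)}\le S_{j-1}\tau^{(j)}\Big(\prod\big(1+g^{(j-1)}/S_{j-1}\big)-1\Big),
\]
where the product is over the $(j-1)$-windows inside it. By induction the mean is at most $2\tau^{(j)}S_j\tau^{(j-1)}\le\tau^{(j)}$. The second bound follows, since $S_j\tau^{(j-1)}=S_j^{-2}$.

Finally we claim that $\tau\sum_IW_j\le\vartheta_jg^{(j)}(I)+\tau^{(j)}$, where $\vartheta_j=\sum_{1\le h\le j}S_h^{-2}\le1$. This is trivial for $j=0$. Summing the claim for $j-1$ over the $(j-1)$-windows that meet $I$, with weights $\xi_j$, gives
\[
\tau\sum_IW_j\le\vartheta_{j-1}g^{(j)}(I)+S_j^{-2}\max_I\xi_j .
\]
As $\max_I\xi_j\le\tau^{(j)}+g^{(j)}(I)$, the claim follows. Summing instead with weights $1-\xi_j$ gives the third bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
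Give round $t$ to level $k$ if $t$ is an odd multiple of $2^k$. A \emph{period} of level $k$ consists of $N_k$ consecutive rounds, of which $n_k$ belong to that level. Periods of successive levels are nested. Each level has an inbox, and every round adds $\log F$ to inbox $0$.

In each period, level $k$ makes one run, with $X$ equal to what its inbox received in the previous period. In the first period it uses $X=-\eta N_k\,x\cdot P$, and $\varphi_0$ is the sum of these functions over $k$. At the end of the period, the term $-\eta N_k\,x'\cdot r'$ goes to inbox $k+1$, and $H_j+H_j'$ goes to store $j$ of level $k$. What this store receives in one $j$-window is passed on during the next $j$-window, in equal parts per round. It goes to the inbox of the level $k'$ with $L_{k,j}\le\ell_{k'}<RL_{k,j}$. These transfers are only bookkeeping. At all times $\varphi_t$ is the sum of the inboxes, the runs in progress and the stores.

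We check by induction on time that every $X$ is admissible. Fix a store, and write $B=B_{k,j-1}$ and $L=L_{k,j}=B^{C_1}$. By Lemmas~\ref{lem:level}(b) and~\ref{lem:store}, what it receives in one window vanishes to order $m$ and has $\|\cdot\|_{2L}\le B^3$. We have $2L\le\lambda_{k'}\le CL^2$ and $1/\eta\le B^2$. By Lemma~\ref{lem:tools}(b), the store changes the vector $r$ of any run of level $k'$ by at most
\[
\frac{CL^{2m}B^3}{\eta S_j}\le CB^{2mC_1+5-C_2}\le\frac{C}{B^2L}\le\frac1B\,2^{-k'-2}\kappa\varrho^{k'} .
\]
The last step uses $(2/\varrho)^{k'}\le\ell_{k'}\le RL$ and large $n_0$. The sum of $1/B$ over all stores is less than $1$. The rest of $r$ is an average of vectors $r'$ from Lemma~\ref{lem:level}(a). Hence $\|r-aP\|_{\lambda_{k'}}\le\kappa_{k'}a$ for some $a\in[\varrho^{k'},1]$, at every level $k'\ge1$. Level $0$ was checked above.

It remains to prove \eqref{eq:goal}. We apply Lemma~\ref{lem:tools}(a) to three kinds of terms.

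First, inbox $k$ and the function $f$ of Lemma~\ref{lem:level}(c) have norm $\lesssim\delta_k$ on $\Omega(4\lambda_k)^K$. Their coefficients are bounded by constants whose sum against $|q|^s$ is $\lesssim\delta_k\ell_k^s\lesssim\ell_k^{-2\gamma}$. This is summable in $k$.

Second, the terms $H_j'$ in a store, together with the function $f_j$ of Lemma~\ref{lem:level}(c), have $\|\cdot\|_{2L}\le CB^3/L$. The corresponding sum is at most $CB^3L^{s-1}\log^KL\le C/B$. This is summable over all stores.

Third, a store holds the terms $H_j$ from an initial segment of one window, and a fraction of those from the previous window. By Lemma~\ref{lem:store}, their total coefficient at $q\ne0$ is at least $-2S_j^{-2}\delta_kE_{\lambda_k/2}(q)$. Their expected norm on $\Omega(\lambda_k)^K$ is at most $2N_kS_j^{-2}$. Both bounds give finite sums against $|q|^s$ over all $q$, $j$ and $k$. This proves \eqref{eq:goal}.
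\end{proof}

\section{Markov Modulation}\label{sec:markov}

Assume the hypotheses of Theorem~\ref{thm:main}(iii), and take slots of large length $n$. Given the phases at the slot boundaries, the batches are independent. The gain $n\Delta$ outweighs the boundary effects of the phases, except for their Taylor terms of order less than $m$. Those terms must be matched exactly.

A \emph{jet} is a class of real analytic germs at $\one$ under $\equiv$, with value $1$ at $\one$. Inside jets we write $\Lambda$ for either exponent. Put $u_t=e^{-t\Lambda_A}\,\E z^{A(0,t]}$, and define $u_t'$ likewise for the target.

\begin{lemma}\label{lem:gadget}
For a bounded convex set $\mathcal B$ of jets there are a time $t_0$ and an affine map $\beta\mapsto\Pi[\beta]$ from $\mathcal B$ to laws on $\Z_+^K$, with $\Pi[\beta]\equiv e^{t_0\Lambda}\beta$. The density of $\Pi[\beta]$ with respect to the law of $A(0,t_0]$ lies in $[1/2,2]$.
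\end{lemma}
\begin{proof}
The asymptotic covariance matrix is positive definite. To see this, consider the cycles between visits to a fixed phase at integer times. By (A2) and (A3), a cycle of length one can contain no job, or exactly one job of any given class. So no nonzero linear form of the centered cycle counts vanishes almost surely.

Let $\xi$ be $A(0,t]$ centered and divided by $\sqrt t$. It converges, with all moments, to a nondegenerate normal vector. Choose bounded continuous functions $f_\alpha$, $|\alpha|<m$, that are dual to the monomials of degree less than $m$ under the limit law. Then the matrix $\E[f_\alpha(\xi)\xi^{\alpha'}]$ tends to the identity. Multiplying the generating function by $\beta/u_t$ changes the moments of $\xi$ of order less than $m$ by $O(t^{-1/2})$, affinely in $\beta$. So the same change is produced by a density $1+\sum_\alpha c_\alpha f_\alpha(\xi)$, where $c_\alpha=O(t^{-1/2})$ is affine in $\beta$. Take $t=t_0$ large.
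\end{proof}

All jets used below are bounded uniformly in large $n$, by bounds that do not involve $t_0$. We fix $\mathcal B$ to contain them. For $\vartheta\in(0,1)$ and $n'\in\{n,n-t_0\}$, put $n_1=n'-t_0-\vartheta n$ and
\[
\Phi_{\vartheta,n'}[\beta]=\big(e^{n_1\Lambda_A}u_{n_1}\big)\big(e^{\vartheta n\Lambda_D}u'_{\vartheta n}\big)\,\Pi\big[\beta/(u_{n_1}u'_{\vartheta n})\big].
\]
This is a law. It is affine in $\beta$, and $\Phi_{\vartheta,n'}[\beta]\equiv e^{n'\Lambda}\beta$.

Say that a law depending on $n$ has \emph{type} $\vartheta$ and \emph{jet} $\beta$ if it is $\equiv e^{n\Lambda}\beta$ and equals $\exp(n\Lambda_A+\vartheta n\Delta+O(1))$. Here $O(1)$ is holomorphic on a fixed neighborhood of the cube and bounded uniformly in $n$. Suppose two laws have the same jet and types $\vartheta<\vartheta'$. On the cube, the logarithm of their ratio is $(\vartheta'-\vartheta)n\Delta+O(|\sigma|^m)$. All laws below have exponential tails and charge $\{0,1\}^K$. So for large $n$, Proposition~\ref{prop:iid} turns the first law into the second.

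\begin{lemma}\label{lem:cob}
Let $e_t$ be an observed process with finitely many states. Given this process, let the input batches be independent with laws $\mu_{e_{t-1}e_t}$. Suppose $\mu_{ee'}$ has type $\vartheta_0$ and jet $\beta_{ee'}$. Suppose $\nu_{ee'}$ has type $\vartheta_2>\vartheta_0$ and jet $\beta_{ee'}J_{e'}/J_e$, for some fixed jets $J_e$. For large $n$, some rule with $\sup_t\E|Q_t|^s<\infty$ emits, with a delay of one slot, batches that are independent with laws $\nu_{e_{t-1}e_t}$ given the process $e$.
\end{lemma}
\begin{proof}
Fix $\vartheta_1\in(\vartheta_0,\vartheta_2)$. For each pair $(e,e')$ run a separate copy of the rule of Proposition~\ref{prop:iid}, in the slots with $(e_{t-1},e_t)=(e,e')$. It turns $\mu_{ee'}$ into
\[
\Phi_{\vartheta_1,n-t_0}[\beta_{ee'}/J_e]\;\Pi[J_e].
\]
Given the process $e$, the copies receive independent i.i.d.\ inputs, so their guarantees hold conditionally. Split the output of slot $t$ at random into two independent parts whose laws are these two factors. Hold the first part for one slot, and add to it the second part from slot $t+1$. The second part from slot $1$ stays in the queue. The new batches are conditionally independent, with laws
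\[
\Phi_{\vartheta_1,n-t_0}[\beta_{ee'}/J_e]\;\Pi[J_{e'}],\qquad(e,e')=(e_{t-1},e_t).
\]
This law has type $\vartheta_1$ and the same jet as $\nu_{ee'}$. Apply Proposition~\ref{prop:iid} to each pair once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Let $p_{aa'}$ be the transition probabilities of the input phase over one slot, and let $\mu_{aa'}=(e^{nM_A})_{aa'}/p_{aa'}$. Define $p'_{bb'}$ and $\nu_{bb'}$ likewise for the target. These laws have types $0$ and $1$. Put
\[
\alpha_{aa'}=e^{-n\Lambda_A}\mu_{aa'}\,r_{a'}/r_a,\qquad\alpha'_{bb'}=e^{-n\Lambda_D}\nu_{bb'}\,r'_{b'}/r'_b ,
\]
where $r,r'$ are the Perron vectors of Section~\ref{sec:model}. The eigenvector equations say that $\sum_{a'}p_{aa'}\alpha_{aa'}=\sum_{b'}p'_{bb'}\alpha'_{bb'}=1$. Write $\Phi=\Phi_{1/2,n}$. Since $\Phi$ is affine,
\begin{equation}\label{eq:mix}
\sum_{a'}p_{aa'}\Phi[\alpha_{aa'}]=\Phi[1]=\sum_{b'}p'_{bb'}\Phi[\alpha'_{bb'}]\qquad\text{for all }a,b .
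\end{equation}

First apply Lemma~\ref{lem:cob} with $e=a$ and $J_a=r_a$, to turn $\mu_{aa'}$ into $\Phi[\alpha_{aa'}]$. By the first identity in \eqref{eq:mix}, the resulting batches are unconditionally i.i.d.\ with law $\Phi[1]$.

Next attach labels. Start $b_0$ in the stationary law of the target phase. Given the current label $b$ and the next batch $q$, choose the next label $b'$ with probability $p'_{bb'}\Phi[\alpha'_{bb'}](\{q\})/\Phi[1](\{q\})$. By the second identity in \eqref{eq:mix}, the labels form a Markov chain with transition probabilities $p'$. Given the labels, the batches are independent with laws $\Phi[\alpha'_{bb'}]$.

Finally apply Lemma~\ref{lem:cob} with $e=b$ and $J_b=1/r'_b$, to turn these laws into $\nu_{bb'}$. The labels and batches now have the law of the sampled target. Each stage uses only the past of its own input and independent randomization. So the stages together form a rule, and its queue has bounded moment of order $s$. Lemma~\ref{lem:slots} completes the proof.
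\end{proof}

\section{Numerical Example}\label{sec:example}

Consider the single-class flow with
\[
M_A(z)=\begin{bmatrix}-18+z+z^2&8+8z\\16&-19+3z\end{bmatrix},
\]
and let the target be the Poisson process of rate $7$, with exponent $-7\sigma$. The matrix $M_A+7\sigma I$ has determinant $4\sigma^3$ and trace $-(32-8\sigma-\sigma^2)$. So the difference of the exponents, $\Delta_1(\sigma)$, is the smaller root of
\[
\Delta_1\,(32-8\sigma-\sigma^2-\Delta_1)=4\sigma^3 .
\]
Hence $\Delta_1\ge\sigma^3/8$ on $[0,1]$, and $\Delta_1\sim\sigma^3/8$ as $\sigma\to0$. By Theorem~\ref{thm:main}, a stable system can make this flow exactly Poisson. Its mean queue length must be infinite, and no stable system performs the reverse conversion. A stable Jackson network placed behind it has exactly its product-form law.

\subsection*{Three Classes}

Let the input consist of three independent copies of this flow, one per class. For each of the three pairs of classes, add an independent Poisson stream of rate $v$ whose events bring one job of each class in the pair. Let the target consist of independent Poisson streams of rate $7+v$, one per class, and a Poisson stream of rate $v$ whose events bring one job of every class. Then
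\[
\Delta=\Delta_1(\sigma_1)+\Delta_1(\sigma_2)+\Delta_1(\sigma_3)-v\,\sigma_1\sigma_2\sigma_3 .
\]
For every $v$ the rates and covariance matrices agree, and Theorem~\ref{thm:main}(iii) applies to each pair of classes. For all three classes together there is a threshold. Since $\sigma_1\sigma_2\sigma_3\le(\sigma_1^3+\sigma_2^3+\sigma_3^3)/3$, a stable system exists if $v<3/8$. If $v>3/8$, then $\Delta$ is negative on the diagonal near $\one$, and none exists.

\section{Conclusion}\label{sec:concl}

For the Markovian flows considered here, the exponent is a complete invariant of systems with finite mean queue length. Under stability alone, the conserved quantities are the rates and covariances studied in \cite{MNS}, and the exponent can only increase. For nondegenerate pairs satisfying (A3), these laws in their strict form are also sufficient.

Some degenerate pairs remain undecided. They include the case $v=3/8$ above, and pairs in which $\Delta$ vanishes on some face other than $\{\one\}$ without vanishing everywhere. Our constructions also use the input phase, idling and instantaneous releases. We do not know which conversions remain possible when the phase is hidden or the servers are work-conserving.

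\begin{thebibliography}{99}
\bibitem{Asm} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{AN} G.~Aubrun and I.~Nechita. Stochastic domination for iterated convolutions and catalytic majorization. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.
\bibitem{BW} M.~Berman and M.~Westcott. On queueing systems with renewal departure processes. \emph{Adv. Appl. Probab.} 15, 1983.
\bibitem{Burke} P.~J. Burke. The output of a queuing system. \emph{Oper. Res.} 4, 1956.
\bibitem{Daley} D.~J. Daley. Queueing output processes. \emph{Adv. Appl. Probab.} 8, 1976.
\bibitem{FO} P.~Flajolet and A.~Odlyzko. Singularity analysis of generating functions. \emph{SIAM J. Discrete Math.} 3, 1990.
\bibitem{Fritz} T.~Fritz. The asymptotic comparison of random walks on topological abelian groups. arXiv preprint, 2020.
\bibitem{HP} N.~Harvey and Y.~Peres. An invariant of finitary codes with finite expected square root coding length. arXiv:math/0309120.
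\bibitem{KF} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{MT} B.~Marcus and S.~Tuncel. The weight-per-symbol polytope and scaffolds of invariants associated with Markov chains. \emph{Ergodic Theory Dynam. Systems} 11, 1991.
\bibitem{MNS} S.~B. Moka, Y.~Nazarathy and W.~Scheinhardt. Diffusion parameters of flows in stable multi-class queueing networks. arXiv:1311.5610.
\bibitem{PT} W.~Parry and S.~Tuncel. On the classification of Markov chains by finite equivalence. \emph{Ergodic Theory Dynam. Systems} 1, 1981.
\bibitem{Polya} G.~P\'olya. \"Uber positive Darstellung von Polynomen. \emph{Vierteljschr. Naturforsch. Ges. Z\"urich} 73, 1928.
\bibitem{Schmidt} K.~Schmidt. Invariants for finitary isomorphisms with finite expected code lengths. \emph{Invent. Math.} 76, 1984.
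\bibitem{VTS} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. In \emph{Proceedings of AISTATS}, 2005.
\bibitem{Whitt} W.~Whitt. The queueing network analyzer. \emph{Bell System Tech. J.} 62, 1983.
\end{thebibliography}
\end{document}
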